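# Learning from Anonymous Group Averages: The Minimax Accuracy of Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microaggregation anonymizes a dataset by splitting its $n$ records into groups of size at least $r$ and publishing only the group averages. The best known dimension-free guarantees for such a release decay like $(\log k)^{-1/2}$, where $k=n/r$. This rate is optimal if the averages are used in place of the records. We show that it improves exponentially when the averages are post-processed, as the definition of anonymous microaggregation allows. A polynomial-time algorithm produces synthetic data that preserve the risk of every bounded linear predictor under every Lipschitz loss, and every moment tensor of fixed order, up to error $O(\sqrt{r/n}+n^{-1/4})$. For learning, we prove that this is optimal up to a constant when $r\ge\sqrt n$, and up to a factor $(\log n)^{3/4}$ when $\log n\le r\le\sqrt n$. The minimax error therefore has a plateau: groups of size $\sqrt n$ are almost as informative as groups of size $\log n$.

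## 1 Introduction

Statistical agencies and data platforms are often permitted to publish averages over groups of people, but not individual records. *Microaggregation* is the standard way to work under this constraint [DM02]. A curator partitions the records into groups of at least $r$ members and releases the centroid of each group. Substituting centroids for records then gives an $r$-anonymous dataset in the sense of Sweeney [Swe02]. The curator rarely knows which models will be trained later, so one release should serve many learning tasks.

Boedihardjo, Strohmer and Vershynin [BSV21] gave dimension-free guarantees for this approach. They define an *$r$-anonymous microaggregation algorithm* to be averaging over groups of size at least $r$, followed by arbitrary post-processing. For data in the unit ball, they show that $k$ groups preserve the covariance up to Frobenius error $O(\sqrt{\log\log k/\log k})$. They deduce similar bounds for higher moments and for Boolean synthetic data. Jain, Sah and Sawhney [JSS22] removed the iterated logarithm and obtained error $O(4^d/\sqrt{\log k})$ for moments of order $d$; see also [BSV23]. These guarantees need $\exp(\Omega(1/\varepsilon^2))$ groups to reach accuracy $\varepsilon$.

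The rate $(\log k)^{-1/2}$ cannot be improved if each record is replaced by its centroid [BSV21]. That lower bound does not cover other uses of the centroids. For second moments, the half-sample variance estimator of survey sampling [McC69] already does better. It relies on random groups, whose rescaled averages are nearly Gaussian, and so it does not recover the shape of the data. Condensation methods retain more information by also keeping within-group covariances [AY04], which takes them outside the model. To our knowledge, the optimal accuracy of anonymous microaggregation has remained open, including whether it is logarithmic or polynomial in $k$.

### 1.1 Summary of contributions

We consider arbitrary records in the unit ball, in any dimension.

- **A polynomial rate.** For even $k\le\sqrt n$, we construct $k$ groups of nearly equal size whose centroids decode to synthetic data with max-sliced Wasserstein error $O(k^{-1/2})$. The same data have moment error $O(d/\sqrt k)$ for every order $d$, in place of $O(4^d/\sqrt{\log k})$. The algorithm runs in polynomial time.
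- **Lower bounds for every grouping rule and every decoder.**
  - (i) Error $\Omega(\sqrt{r/n})$ is unavoidable for learning, and for each moment of order $d\ge2$.
  - (ii) Error $n^{-1/4-1/(4r)}$ is unavoidable for learning, up to a logarithmic factor. Even averaging pairs of records rules out the rate $n^{-1/2}$.
- **The minimax rate.** For all $r\ge\log n$, the optimal learning error is $\sqrt{r/n}+n^{-1/4}$ up to a factor $(\log n)^{3/4}$. For $r\ge\sqrt n$, it is $\Theta(\sqrt{r/n})$, and so is the optimal error for each fixed moment of order at least two.
- **Boolean data.** The upper bound carries over to Boolean synthetic data and their marginals, the application considered in [BSV21].

Section 4 states the gaps that remain for small groups. Section 5 outlines the proofs, which are given in the appendix.

## 2 Model

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^p$. The data are $x_1,\dots,x_n\in\mathbb B$, with empirical distribution $P_n$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor. The letters $c,C$ denote positive universal constants.

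**Anonymous microaggregation.** An *$r$-anonymous algorithm* has two parts, both possibly randomized.

1. A *grouping rule* looks at the data and chooses an ordered partition $\Pi=(I_1,I_2,\dots)$ of $[n]$ with all $|I_g|\ge r$. It releases the list of centroids $c_g=|I_g|^{-1}\sum_{i\in I_g}x_i$.
2. A *decoder* computes the output from this list.

In our algorithms the group sizes are fixed in advance, and the two parts share no randomness. Our lower bounds hold even if the decoder also sees $\Pi$ and the coins of the grouping rule.

**Learning tasks.** A *task* is a pair $(\varphi,\Theta)$, where $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\Theta\subseteq\mathbb B$ is nonempty and compact. The risk of $\theta\in\Theta$ under a distribution $Q$ is
$$\mathrm{Risk}_Q(\varphi,\theta)=\mathbb E_{x\sim Q}\,\varphi(\langle\theta,x\rangle).$$
If a record is a feature vector multiplied by its binary label, this covers classification with the hinge, logistic and ramp losses. If the response is one coordinate of the record, it covers absolute, quantile and Huber regression, after rescaling.

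**Accuracy.** We consider three kinds of output.

- A predictor $\hat\theta(\varphi,\Theta)\in\Theta$ for every task. The error is the largest excess risk,
$$\sup_{(\varphi,\Theta)}\Big[\mathrm{Risk}_{P_n}\big(\varphi,\hat\theta(\varphi,\Theta)\big)-\min_{\theta\in\Theta}\mathrm{Risk}_{P_n}(\varphi,\theta)\Big].$$
- A synthetic distribution $\nu$ on $\mathbb B$. The error is the max-sliced Wasserstein distance
$$W(\nu,P_n)=\sup_{\varphi,\ \theta\in\mathbb B}\big|\mathrm{Risk}_\nu(\varphi,\theta)-\mathrm{Risk}_{P_n}(\varphi,\theta)\big|.$$
- An estimate of the moment tensor $M_d(P_n)$, where $M_d(Q)=\mathbb E_{x\sim Q}\,x^{\otimes d}$. The error is the Frobenius distance, as in [BSV21, JSS22].

For each criterion, the minimax error is
$$\sup_p\ \inf_{r\text{-anonymous algorithms}}\ \sup_{x_1,\dots,x_n\in\mathbb B}\ \mathbb E[\text{error}].$$
We denote the three values by $\mathsf L(n,r)$, $\mathsf S(n,r)$ and $\mathsf M_d(n,r)$, respectively. The next lemma relates the first two and records the accuracy of a raw subsample.

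**Lemma 2.1.** *(a) $\mathsf L(n,r)\le2\,\mathsf S(n,r)$.*

*(b) If $Q_m$ is the empirical distribution of $m$ independent draws from a distribution $Q$ on $\mathbb B$, then*
$$\mathbb E\,W(Q_m,Q)\le C/\sqrt m,\qquad \mathbb E\|M_d(Q_m)-M_d(Q)\|\le1/\sqrt m .$$

The first inequality in (b) is due to Boedihardjo [Boe24].

## 3 Main results

Our algorithm forms groups in pairs and obtains one synthetic point from the difference of each pair of centroids. It uses two norms on tuples $\Delta=(\Delta_1,\dots,\Delta_m)$ of vectors:
$$\|\Delta\|_*=\sup_{\theta\in\mathbb B}\sum_j|\langle\theta,\Delta_j\rangle|=\max_{\sigma\in\{\pm1\}^m}\Big\|\sum_j\sigma_j\Delta_j\Big\|,\qquad \|\Delta\|_{\rm sdp}=\sup_{\|t_j\|\le1}\Big\|\sum_j\Delta_j\otimes t_j\Big\|.$$
Here the $t_j$ range over any Euclidean space. The second norm is computable by semidefinite programming. The positive semidefinite Grothendieck inequality [Nes98] states that
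$$\|\Delta\|_*\le\|\Delta\|_{\rm sdp}\le\sqrt{\pi/2}\,\|\Delta\|_*.\tag{3.1}$$

**The contrast algorithm.** Let $K\subseteq\mathbb B$ be a known closed convex set containing the data. Let $k=2m$ and $\rho=n/k$. Index the groups by $g=(j,\pm)$ with $j\in[m]$, and fix sizes $n_g\in\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ that sum to $n$. Put
$$\mu=\frac1n\sum_ix_i,\qquad u_i=x_i-\mu,\qquad\Sigma=\frac1n\sum_iu_iu_i^{\sf T},\qquad S=(\Sigma+I/m)^{-1}.$$

1. *Scores.* Draw independent uniform indices $s_1,\dots,s_m\in[n]$, called seeds. Set
$$a_{ij}=\frac{\langle u_i,Su_{s_j}\rangle}{2m^{3/2}},\qquad L_i=\sum_j|a_{ij}|,\qquad b_{ij}=\frac{a_{ij}}{\max\{1,L_i\}}.$$
2. *Fractional groups.* With $\alpha_i=1-\sum_j|b_{ij}|$ and $\beta_j=2\rho-\sum_i|b_{ij}|$, give record $i$ the weights
$$\pi_i(j,\pm)=\max\{\pm b_{ij},0\}+\frac{\alpha_i\beta_j}{2\sum_l\beta_l}.$$
3. *Rounding.* Round the weights to an assignment of records to groups, using the procedure of Section A.2. Move as few records as possible to reach the sizes $n_g$. Release the centroids $c_{j,\pm}$.
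4. *Decoding.* Compute $\mu=\sum_gn_gc_g/n$ and
$$\hat x_j=\mu+\sqrt m\,(c_{j,+}-c_{j,-}).\tag{3.2}$$
Find $y\in K^m$ minimizing $\|y-\hat x\|_{\rm sdp}$ to additive accuracy $1$. Output the uniform distribution $\nu$ on $y_1,\dots,y_m$.

When $K$ is a ball or a cube, the last step is a semidefinite program, and the whole algorithm takes polynomially many arithmetic operations in $n$ and $p$.

**Theorem 3.1 (Accuracy of the contrast algorithm).** *Let $k$ be even with $2\le k\le\sqrt n$. For every dataset in $K$ and every $d\ge1$,*
$$\mathbb E\,W(\nu,P_n)\le\frac{C}{\sqrt k},\qquad \mathbb E\|M_d(\nu)-M_d(P_n)\|\le\frac{Cd}{\sqrt k}.$$

Thus $k$ averages achieve the rate that Lemma 2.1 gives for $k$ raw records. Our next theorem shows that the dependence on $k$ is optimal.

**Theorem 3.2 (Lower bound, large groups).** *For all $2\le r\le n$ and $d\ge2$,*
$$\min\{\mathsf L(n,r),\ \mathsf M_d(n,r)\}\ge\frac1{24}\sqrt{\frac rn}.$$

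Theorem 3.1 requires $k\le\sqrt n$. The next result shows that this restriction reflects a limit of the model.

**Theorem 3.3 (Lower bound, small groups).** *For all $2\le r\le n$,*
$$\mathsf L(n,r)\ge c\,\frac{n^{-1/4-1/(4r)}}{(\log n)^{3/4}}.$$

Combining these bounds gives our main result.

**Theorem 3.4 (Minimax accuracy of microaggregation).** *For all $2\le r\le n$,*
$$c\left(\sqrt{\frac rn}+\frac{n^{-1/4-1/(4r)}}{(\log n)^{3/4}}\right)\le\mathsf L(n,r)\le2\,\mathsf S(n,r)\le C\left(\sqrt{\frac rn}+n^{-1/4}\right).$$
*For every $d\ge2$,*
$$c\sqrt{\frac rn}\le\mathsf M_d(n,r)\le Cd\left(\sqrt{\frac rn}+n^{-1/4}\right).$$
*For $d=2$, the term $n^{-1/4}$ can be omitted.*

**Remark (Generalization).** Suppose the records are independent draws from a distribution $P$ on $\mathbb B$. Lemma 2.1(b) gives $\mathbb E\,W(\nu,P)\le\mathbb E\,W(\nu,P_n)+C/\sqrt n$. Minimizing the risk on the synthetic points therefore has excess *population* risk $O(\sqrt{r/n}+n^{-1/4})$, simultaneously for all tasks.

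**Remark (Scope of the privacy guarantee).** These results concern anonymity as defined in [BSV21]. The contrast algorithm is not differentially private. In fact, (A.5) below implies that $y_j$ is on average within $O(\sqrt{p/k})$ of the record $x_{s_j}$. When $k\gg p$, a minimum group size alone does not prevent approximate disclosure of some records. Other weaknesses of anonymity are studied in [CN20, Coh22]. Our lower bounds remain valid under any additional privacy requirement.

### 3.1 Extension to Boolean synthetic data

For data in $\{0,1\}^p$, the marginal indexed by $J\subseteq[p]$ is the fraction of records equal to one on all coordinates in $J$. Let $\mathrm{err}_d$ be the root mean square difference between true and synthetic marginals over all $J$ of size $d$.

**Proposition 3.5.** *For all $2\le r\le n$, there is a polynomial-time $r$-anonymous algorithm that maps Boolean data to Boolean synthetic data such that, for every $d\le\sqrt p$,*
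$$\mathbb E\,\mathrm{err}_d\le Cd\big(\sqrt{r/n}+n^{-1/4}\big).$$

With $k=n/r$, this is $O(d\,k^{-1/2})$ when $n\ge k^2$, and $O(d\,k^{-1/4})$ always. The corresponding bounds in [BSV21, JSS22] decay logarithmically in $k$ and grow exponentially in $d$.

## 4 When do larger groups cost accuracy?

Theorem 3.4 separates three ranges of the group size.

**Case 1 ($r\ge\sqrt n$).** All three minimax errors are of order $\sqrt{r/n}$, for fixed $d\ge2$. Accuracy is limited by the number of released vectors, and each increase in $r$ has a cost.

**Case 2 ($\log n\le r\le\sqrt n$).** Here $n^{-1/(4r)}\ge e^{-1/4}$, so $\mathsf L$ and $\mathsf S$ lie between $c\,n^{-1/4}(\log n)^{-3/4}$ and $Cn^{-1/4}$. A curator who must use groups of size $\log n$ can raise the size to $\sqrt n$ and lose at most a logarithmic factor. We do not determine the exact power of the logarithm.

**Case 3 ($2\le r<\log n$).** The errors $\mathsf L$ and $\mathsf S$ are still $n^{-1/4+o(1)}$ whenever $r\to\infty$, however slowly. For fixed $r$ our exponents do not match. For pairs, the error lies between $n^{-3/8-o(1)}$ and $Cn^{-1/4}$.

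In Cases 2 and 3, our bounds on $\mathsf M_d$ match only for $d=2$. Both lower bounds use real-valued data, and Theorem 3.3 uses a nonconvex loss.

**The role of decoding.** The Boolean cube, used in [BSV21] for covariance loss, shows that decoding is necessary for the distance $W$ as well. Take the dataset $\{\pm p^{-1/2}\}^p$ with $p=\lceil8\log k\rceil$. By sub-Gaussianity, a group holding a fraction $q$ of the records has a centroid of squared norm at most $(2/p)\log(1/q)$. For any partition into $k$ groups, the centroid $Y$ of a random record therefore satisfies $\mathbb E\|Y\|^2\le(2/p)\log k\le1/4$. Some coordinate then has $\mathbb E|Y_l|\le1/(2\sqrt p)$, while every record has absolute value $1/\sqrt p$ there. Substituting centroids thus has error at least $c/\sqrt{\log k}$ on a dataset where Theorem 3.1 gives $C/\sqrt k$.

## 5 Overview of proof techniques

The upper bound starts from the ridge identity
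$$\frac1n\sum_i\langle u_i,Su\rangle\,u_i=u-\frac1mSu.\tag{5.1}$$
It writes a centered record $u$ as a signed combination of all records, as in calibration weighting [DS92]. For a random record, the residual $Su/m$ may be long, but its standard deviation in each direction is $O(m^{-1/2})$. The coefficients have total absolute value at most $\sqrt m$. Their positive and negative parts define two fractional groups, which explains the factor $\sqrt m$ in (3.2).

Independent rounding would perturb a centroid by up to $\rho^{-1/2}$ in a given direction, which is too much after multiplication by $\sqrt m$. We use balanced sampling instead (compare [DT04]), implemented with the Gram–Schmidt walk [BDGL19]. This reduces the perturbation to $O(1/\rho)$ in each direction, which suffices when $\rho\ge k$.

For the lower bounds, the difficulty is that the partition depends on the data. We show that for each *fixed* partition the decoder succeeds with probability much smaller than $n^{-n}$, and then take a union bound over partitions.

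Theorem 3.2 uses the fact that $k$ linear combinations of $2k$ Gaussian vectors leave $k$ others undetermined. Theorem 3.3 hides a small oscillation along each axis of an unknown orthonormal basis, in the manner of [DKS17, BRST21]. Averaging damps the oscillation exponentially in the group size. The basis has entropy of order $p^2$, while the choice of partition carries at most $n\log n$. This leads to $p\asymp\sqrt{n\log n}$ and an error of about $p^{-1/2}$.

## Appendix A. Proofs of theorems and technical lemmas

### A.1 Proof of Lemma 2.1

For (a), a minimizer of $\mathrm{Risk}_\nu(\varphi,\cdot)$ over $\Theta$ has excess risk at most $2W(\nu,P_n)$ under $P_n$.

The first bound in (b) is the bounded-support case of the max-sliced 1-Wasserstein bound in [Boe24]. For the second, $M_d(Q_m)$ is an average of $m$ independent tensors of norm at most one. Its mean squared deviation is therefore at most $1/m$. ∎

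### A.2 The rounding procedure

We use the following theorem.

> **Gram–Schmidt walk** [BDGL19]. Given vectors $w_1,\dots,w_N$ of norm at most one, one can sample signs $\chi\in\{\pm1\}^N$ in polynomial time such that $\mathbb E\exp\langle\theta,\sum_e\chi_ew_e\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.

The next lemma combines it with two known devices. The first is rounding one binary digit at a time [LSV86], which [BDGL19] also use for choices among several vectors. The second is appending coordinate vectors to control the signs themselves [HSSZ24].

**Lemma A.1.** *Let $v_1,\dots,v_n$ have norm at most $3$. Let $\tilde\pi_1,\dots,\tilde\pi_n$ be probability vectors on $[k]$ with entries in $2^{-J}\mathbb Z$. One can sample $g_1,\dots,g_n\in[k]$ in polynomial time such that the variables $z_{ig}=\mathbf 1\{g_i=g\}-\tilde\pi_i(g)$ satisfy*
$$\mathbb E\exp\Big(\sum_{i,g}z_{ig}\langle\theta_g,v_i\rangle\Big)\le\exp\Big(C_0\sum_g\|\theta_g\|^2\Big),\tag{A.1}$$
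$$\mathbb E\exp\Big(\sum_{i,g}z_{ig}t_{ig}\Big)\le\exp\Big(C_0\sum_i\max_gt_{ig}^2\Big)\tag{A.2}$$
*for all vectors $\theta_g$ and all reals $t_{ig}$, where $C_0=1000$.*

*Proof.* Run stages $l=J,J-1,\dots,1$. At the start of stage $l$, each row $i$ is a probability vector with entries in $2^{-l}\mathbb Z$. The number of its entries that are odd multiples of $2^{-l}$ is even and at most $2^l$. Pair these entries. This gives at most $2^{l-1}$ triples $e=(i,g,g')$ for each $i$.

Write $\mathbf e$ for standard basis vectors, and apply the Gram–Schmidt walk to
$$w_e=\tfrac15\big(\mathbf e_e,\ (\mathbf e_g-\mathbf e_{g'})\otimes v_i\big),\qquad\|w_e\|^2\le19/25.$$
Add $2^{-l}\chi_e$ to entry $(i,g)$ and subtract it from entry $(i,g')$. Each row remains a probability vector and now has entries in $2^{-(l-1)}\mathbb Z$. After stage $1$, row $i$ is the indicator of some $g_i$.

Condition on the earlier stages. The contribution of stage $l$ to the sum on the left of (A.1) has logarithmic moment generating function at most $500\cdot4^{-l}\sum_g\|\theta_g\|^2$. For (A.2), the corresponding bound is
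$$500\cdot4^{-l}\sum_{e=(i,g,g')}(t_{ig}-t_{ig'})^2\le1000\cdot2^{-l}\sum_i\max_gt_{ig}^2.$$
Iterating conditional expectations and summing over $l$ proves both claims. ∎

In Step 3 of the algorithm, take $J=\lceil\log_2(nk)\rceil$. Round each weight $\pi_i(g)$ up or down to a multiple of $2^{-J}$, keeping the row sums equal to one. The result $\tilde\pi$ satisfies $\sum_{i,g}|\tilde\pi_i(g)-\pi_i(g)|\le1$. Then apply Lemma A.1 with $v_i=(u_i,1)$, which has norm at most $\sqrt5$.

### A.3 Proof of Theorem 3.1

We have $\|u_i\|\le2$, $\operatorname{tr}\Sigma\le1$ and $k\le\sqrt n\le\rho$. Since $\lambda/(\lambda+1/m)^2\le m/4$ for all $\lambda\ge0$,
$$S\Sigma S\preceq\frac m4\,I.\tag{A.3}$$

**The fractional groups are valid.** By (A.3),
$$\mathbb E\,a_{ij}^2=\frac{u_i^{\sf T}S\Sigma Su_i}{4m^3}\le\frac1{4m^2},\qquad\frac1n\sum_ia_{ij}^2=\frac{u_{s_j}^{\sf T}S\Sigma Su_{s_j}}{4m^3}\le\frac1{4m^2}.$$
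The second bound gives $\sum_i|a_{ij}|\le n/(2m)=\rho$, so $\beta_j\ge\rho$. Also $\alpha_i\ge0$, and $\sum_i\alpha_i=n-\sum_{i,j}|b_{ij}|=\sum_j\beta_j$. Hence each $\pi_i$ is a probability vector, and
$$\pi_i(j,+)-\pi_i(j,-)=b_{ij},\qquad\sum_i\pi_i(j,\pm)=\rho\pm\frac12\sum_ib_{ij}.\tag{A.4}$$

**Truncation changes little.** The seeds are independent, so $\mathbb EL_i\le1/2$ and $\operatorname{Var}L_i\le1/(4m)$. Since $(t-1/2)_+\le t^2/2$, we get $\mathbb E(L_i-1)_+\le1/(8m)$. Therefore
$$T:=\sum_{i,j}|a_{ij}-b_{ij}|=\sum_i(L_i-1)_+\qquad\text{satisfies}\qquad\mathbb ET\le\rho/4.$$

**Few records are moved.** We have $\sum_ia_{ij}=0$, so (A.4) gives $\sum_g|\sum_i\pi_i(g)-\rho|\le T$. Applying (A.1) to the last coordinate of $v_i$ gives $\mathbb E|\sum_iz_{ig}|\le C$ for each $g$. The number $V$ of records moved in Step 3 thus satisfies
$$2V\le\sum_g\Big|\sum_iz_{ig}\Big|+1+T+k,\qquad\mathbb EV\le C\rho.$$

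**The rounding error is small.** Condition on the seeds, and put
$$e_j=\sum_i\big(z_{i,(j,+)}-z_{i,(j,-)}\big)u_i.$$
For $\sigma\in\{\pm1\}^m$, let $Y_\sigma=\sum_j\sigma_je_j$ and $\sigma_{(j,\pm)}=\pm\sigma_j$. Apply (A.1) with $\theta_g=(\sigma_g\theta,0)$ and (A.2) with $t_{ig}=\sigma_g\langle\theta,u_i\rangle$. This gives
$$\mathbb E\exp\langle\theta,Y_\sigma\rangle\le\exp\big(C_0\min\{k\|\theta\|^2,\ n\,\theta^{\sf T}\Sigma\theta\}\big).$$

Let $\mathsf P$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $1/\rho$. Its rank is at most $\rho$. Consider the two choices
$$(Z_\sigma,\Gamma)=(\mathsf PY_\sigma,\ k\mathsf P)\qquad\text{and}\qquad(Z_\sigma,\Gamma)=\big((I-\mathsf P)Y_\sigma,\ n(I-\mathsf P)\Sigma\big).$$
In both cases $\mathbb E\exp\langle\theta,Z_\sigma\rangle\le\exp(C_0\theta^{\sf T}\Gamma\theta)$, with $0\preceq\Gamma\preceq kI$ and $\operatorname{tr}\Gamma\le n$.

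Following [HKZ12], introduce an independent standard Gaussian vector $\gamma$. With $\lambda=1/(8C_0k)$,
$$\mathbb Ee^{\lambda\|Z_\sigma\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\gamma,Z_\sigma\rangle}\le\mathbb Ee^{\gamma^{\sf T}\Gamma\gamma/(4k)}=\det\Big(I-\frac\Gamma{2k}\Big)^{-1/2}\le e^{n/(2k)}.$$
Summing over $\sigma$ and using Jensen's inequality,
$$\mathbb E\max_\sigma\|Z_\sigma\|^2\le\frac1\lambda\Big(m\log2+\frac n{2k}\Big)\le C(k^2+n).$$
Adding the two components and using $k^2\le n$, we obtain $\mathbb E\|e\|_*\le C\sqrt n\le C\rho$.

**The decoded points track the seeds.** Define $f_j$ by
$$\rho\,(c_{j,+}-c_{j,-})=\sum_ia_{ij}u_i+e_j+f_j.$$
By (A.4), the $f_j$ collect four errors: truncating $a$ to $b$, replacing $\pi$ by $\tilde\pi$, moving $V$ records, and replacing $n_g(c_g-\mu)$ by $\rho(c_g-\mu)$. Their contributions to $\sum_j\|f_j\|$ are at most $2T$, $2$, $4V$ and $2k$, respectively. Hence $\mathbb E\|f\|_*\le\mathbb E\sum_j\|f_j\|\le C\rho$.

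Put $\xi_j=Su_{s_j}/m$. By (5.1), $\sum_ia_{ij}u_i=(\rho/\sqrt m)(u_{s_j}-\xi_j)$. Substituting in (3.2),
$$\hat x_j-x_{s_j}=-\xi_j+\frac{\sqrt m}{\rho}(e_j+f_j).$$

The $\xi_j$ are independent and identically distributed. They satisfy $\mathbb E\|\xi_j\|^2\le1$, and (A.3) gives $\mathbb E\langle\theta,\xi_j\rangle^2\le1/(4m)$ for $\theta\in\mathbb B$. Symmetrization and the contraction inequality, with independent signs $\epsilon_j$, give
$$\mathbb E\|\xi\|_*\le m\sup_{\theta\in\mathbb B}\mathbb E|\langle\theta,\xi_1\rangle|+2\,\mathbb E\Big\|\sum_j\epsilon_j\xi_j\Big\|\le\frac52\sqrt m.$$
Writing $x_s=(x_{s_1},\dots,x_{s_m})$, we conclude that $\mathbb E\|\hat x-x_s\|_*\le C\sqrt m$.

The tuple $x_s$ is feasible in Step 4. Thus $\|y-x_s\|_{\rm sdp}\le2\|\hat x-x_s\|_{\rm sdp}+1$, and (3.1) yields
$$\mathbb E\|y-x_s\|_{\rm sdp}\le C\sqrt m.\tag{A.5}$$

**Conclusion.** Let $Q_m$ be the empirical distribution of $x_{s_1},\dots,x_{s_m}$. The losses are 1-Lipschitz, so $W(\nu,Q_m)\le\|y-x_s\|_*/m$. For the moments, write
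$$y_j^{\otimes d}-x_{s_j}^{\otimes d}=\sum_{l=1}^dy_j^{\otimes(l-1)}\otimes(y_j-x_{s_j})\otimes x_{s_j}^{\otimes(d-l)}.$$
After reordering tensor factors, the $l$th term is $(y_j-x_{s_j})\otimes t_j$ with $\|t_j\|\le1$. Therefore $\|M_d(\nu)-M_d(Q_m)\|\le d\,\|y-x_s\|_{\rm sdp}/m$. Both claims now follow from (A.5) and Lemma 2.1(b) with $Q=P_n$. ∎

### A.4 Proof of Theorem 3.2

We use the following conventions here and in Section A.5.

- We fix the algorithm's coins and draw the data at random. All estimates are uniform in the coins.
- The decoder receives the partition and its centroids. We extend it arbitrarily to inputs on which it is undefined.
- There are at most $n^n$ ordered partitions of $[n]$.
- Each proof needs one loss and only two-point sets $\Theta$. By continuity the two points may be taken rational, so all events below are measurable.

Let $k=\lfloor n/r\rfloor$ and $t=\lfloor n/(2k)\rfloor$. Since $r\ge2$, we have $t\ge1$ and $t/n\ge1/(4k)$. Put $\eta=1/(12\sqrt k)$ and $\kappa=2^{-1/d}$, taking $d=2$ for the learning problem.

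Let $G$ be a $2k\times p$ matrix with independent $\mathsf N(0,\kappa^2/p)$ entries. The dataset consists of $t$ copies of each row of $G$, padded with zero vectors. Call its empirical distribution $P_G$. We let $p\to\infty$ with $n$ and $d$ fixed. The dataset lies in $\mathbb B$ with probability tending to one.

Fix a partition $\Pi$ with at most $k$ groups. Its centroids are the rows of $HG$, for a fixed matrix $H$ of rank at most $k$. Let $A$ be the orthogonal projection onto the row space of $H$. With $\tilde G$ an independent copy of $G$, set
$$G'=AG+(I-A)\tilde G.$$
Then $G$ and $G'$ give the same centroids, and they are conditionally independent and identically distributed given $AG$. Moreover,
$$GG^{\sf T}\to\kappa^2I,\qquad G'G'^{\sf T}\to\kappa^2I,\qquad GG'^{\sf T}\to\kappa^2A.\tag{A.6}$$
By Bernstein's inequality, any fixed deviation from these limits has probability exponentially small in $p$. We show that, close to the limits, no output has error at most $\eta$ for both datasets.

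**Moments.** The entries of $A$ have absolute value at most one, so $\sum_{a,b}A_{ab}^d\le\sum_{a,b}A_{ab}^2\le k$. By (A.6),
$$\|M_d(P_G)-M_d(P_{G'})\|^2\to2\kappa^{2d}\frac{t^2}{n^2}\Big(2k-\sum_{a,b}A_{ab}^d\Big)\ge\frac1{32k}>(2\eta)^2.$$

**Learning.** Let $v$ be a vertex of the polytope $\ker A\cap[-1,1]^{2k}$. Since $\dim\ker A\ge k$, at least $k$ coordinates of $v$ equal $\pm1$. Thus $\|v\|_1\ge\|v\|^2\ge\sqrt k\,\|v\|$.

Put $\theta=G^{\sf T}v/\|v\|$ and $\theta'=G'^{\sf T}v/\|v\|$. Both norms tend to $\kappa<1$. For $\varphi=|\cdot|$, (A.6) gives
$$\mathrm{Risk}_{P_G}(\varphi,\theta)\to\frac tn\cdot\frac{\|v\|_1}{2\|v\|}\ge\frac1{8\sqrt k}>\eta,\qquad\mathrm{Risk}_{P_G}(\varphi,\theta')\to0.$$
Under $P_{G'}$ the two limits are exchanged. Either answer to the task $(\varphi,\{\theta,\theta'\})$ therefore has excess risk greater than $\eta$ on one of the two datasets.

**Union bound.** Let $E_\Pi$ be the event that the decoder, given $\Pi$ and $HG$, has error at most $\eta$ for $P_G$. By Jensen's inequality, $\mathbb P(E_\Pi)^2\le\mathbb E[\mathbb P(E_\Pi\mid AG)^2]$. The right side is the probability that the same output succeeds for both $G$ and $G'$. It tends to zero, uniformly over decoders.

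For large $p$, with probability at least $1/2$, the data lie in $\mathbb B$ and none of the at most $n^n$ events $E_\Pi$ occurs. The error then exceeds $\eta$, whichever partition is chosen. Some dataset in $\mathbb B$ thus has expected error at least $\eta/2\ge\sqrt{r/n}/24$. ∎

### A.5 Proof of Theorem 3.3

For bounded $n$, the claim follows from Theorem 3.2. We may therefore assume that $n$ exceeds a large universal constant. Set
$$p=2\big\lceil20\sqrt{n\log n}\,\big\rceil,\qquad\omega=\sqrt{24\log n},\qquad\Lambda=2\omega\sqrt p,\qquad\tau=n^{-1/(4r)}.$$
Then $p\le n$ and $n^{-1/8}\le\tau\le1$. Consider the probability density
$$f(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,(1+\tau\sin\omega t).$$
Draw a Haar orthogonal matrix $O\in\mathbb R^{p\times p}$. The records are $x_i=O\zeta_i/(2\sqrt p)$, where all coordinates of all $\zeta_i$ are independent with density $f$.

**Lemma A.2 (Averaging hides the oscillation).** *Let $r\le b\le n$. Let $h_b$ be the density of the mean of $b$ independent draws from $f$, divided by the density of $\mathsf N(0,1/b)$. Then $|h_b-1|\le n^{-1/4}$ everywhere.*

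*Proof.* Let $Z\sim\mathsf N(0,I_b)$, and let $\bar Z$ be the mean of its coordinates. Then
$$h_b(t)=\mathbb E\Big[\prod_{i\le b}(1+\tau\sin\omega Z_i)\ \Big|\ \bar Z=t\Big].$$
Expand the product in the exponentials $e^{\mathrm i\omega\langle v,Z\rangle}$ with $v\in\{0,\pm1\}^b$. The coefficient of $v$ has modulus $(\tau/2)^{\|v\|_1}$, and $v=0$ contributes $1$. The conditional expectation of the exponential has modulus $\exp(-\omega^2\|v^\perp\|^2/2)$, where $v^\perp$ is the component of $v$ orthogonal to the constant vectors.

The two nonzero constant vectors together contribute at most $2(\tau/2)^b\le\tau^r/2=n^{-1/4}/2$.

Any other nonzero $v$ differs from its most frequent value in some number $q\ge1$ of positions, with $b-q\ge b/3$. Hence
$$\|v^\perp\|^2=\frac1b\sum_{i<l}(v_i-v_l)^2\ge\frac{q(b-q)}b\ge\frac q3.$$
There are at most $3(2n)^q$ such vectors. Their total contribution is at most
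$$3\sum_{q\ge1}\big(2ne^{-\omega^2/6}\big)^q=3\sum_{q\ge1}(2n^{-3})^q\le n^{-1/4}/2.\qquad∎$$

We use the 1-Lipschitz loss $\varphi(t)=-\sin(\Lambda t)/\Lambda$. Let
$$\psi_O(\theta)=\mathbb E\big[\sin(\Lambda\langle\theta,x_1\rangle)\mid O\big].$$
The decoder's answers to the tasks $(\varphi,\{\theta,\theta'\})$ form a *selector*, that is, a rule choosing one point from each pair of rational points of $\mathbb B$. Call a selector *consistent with $O$* if it chooses $\theta$ whenever $\psi_O(\theta)-\psi_O(\theta')>\tau/4$.

**Lemma A.3 (A selector fits few bases).** *For any fixed selector, the set of $O$ with which it is consistent has Haar measure at most $2e^{-p^2/256}$.*

*Proof.* The characteristic function of $f$ is
$$\hat f(s)=e^{-s^2/2}\big(1+\mathrm i\,\tau e^{-\omega^2/2}\sinh(\omega s)\big).$$
With $u=O^{\sf T}\theta$, we have $\psi_O(\theta)=\operatorname{Im}\prod_l\hat f(\omega u_l)$. If $\theta$ is a column of $O$, then
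$$\psi_O(\theta)=\tau(1-e^{-2\omega^2})/2\ge0.49\,\tau.$$
Call a unit vector *flat* if all its entries have absolute value at most $1/4$. If $u$ is flat, then
$$|\psi_O(\theta)|\le e^{-\omega^2/2}\big(1+e^{-\omega^2/4}\big)^p\le0.01\,\tau.$$

Fix one matrix $O'$ with which the selector is consistent; if none exists, we are done. Suppose that $U=O'^{\sf T}O$ has a flat column $l$ and a flat row $l'$. Let $\theta$ be column $l$ of $O$, and let $\theta'$ be column $l'$ of $O'$. Then
$$\psi_O(\theta)-\psi_O(\theta')\ge0.48\,\tau,\qquad\psi_{O'}(\theta')-\psi_{O'}(\theta)\ge0.48\,\tau.$$
Both gaps still exceed $\tau/4$ at nearby rational points of $\mathbb B$, so the selector is not consistent with $O$. It remains to bound the probability that the Haar matrix $U$ has no flat column or no flat row.

Given the preceding columns, each of the first $p/2$ columns of $U$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. By the spherical cap bound, it fails to be flat with conditional probability at most $2pe^{-p/64}\le e^{-p/128}$. Thus $U$ has no flat column with probability at most $e^{-p^2/256}$. The same holds for rows. ∎

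**No partition reveals the basis.** Fix a partition $\Pi$ with all group sizes at least $r$. Let $E_\Pi$ be the event that the selector decoded from $\Pi$ and its centroids is consistent with $O$.

Compare with the model $\mathbb P_0$ in which the $\zeta_i$ are standard Gaussian. Under $\mathbb P_0$ the centroids are independent of $O$, so Lemma A.3 gives $\mathbb P_0(E_\Pi)\le2e^{-p^2/256}$.

In the basis $O$, the centroids have at most $np$ coordinates in total, and these are independent in both models. The likelihood ratio of the pair ($O$, centroids) is therefore a product of at most $np$ factors of the form $h_b$. Under $\mathbb P_0$ these factors are independent with mean one. By Lemma A.2, the ratio has second moment at most $(1+n^{-1/2})^{np}\le e^{p\sqrt n}$. The Cauchy–Schwarz inequality and a union bound give
$$\mathbb P\Big(\bigcup_\Pi E_\Pi\Big)\le\sqrt2\,\exp\Big(n\log n+\frac{p\sqrt n}2-\frac{p^2}{512}\Big)\le\frac14.\tag{A.7}$$
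The last step uses $p^2\ge1600\,n\log n$ and $p\sqrt n=o(n\log n)$.

**Accuracy requires consistency.** Since $f(t)+f(-t)$ is twice the standard Gaussian density, $\|\zeta_i\|^2$ has the $\chi^2_p$ distribution. Hence $\mathbb P(x_i\notin\mathbb B)\le e^{-p/2}$.

Condition on $O$ and on all records lying in $\mathbb B$. The records remain independent, and their law changes by at most $e^{-p/2}$ in total variation. Let $\hat\psi(\theta)=n^{-1}\sum_i\sin(\Lambda\langle\theta,x_i\rangle)$. Under this conditioning, Lemma 2.1(b) gives
$$\mathbb E\sup_{\theta\in\mathbb B}|\hat\psi(\theta)-\psi_O(\theta)|\le\frac{C\Lambda}{\sqrt n}+2e^{-p/2}=o(n^{-1/8}).$$
So with probability at least $3/4$, all records lie in $\mathbb B$ and this supremum is at most $\tau/16$. On that event, a selector that is not consistent with $O$ has excess risk greater than $\tau/(8\Lambda)$ on some task.

Together with (A.7), this shows that with probability at least $1/2$ the data lie in $\mathbb B$ and the error exceeds $\tau/(8\Lambda)$, whichever partition is chosen. Therefore $\mathsf L(n,r)\ge\tau/(16\Lambda)$. The theorem follows from $\Lambda\le Cn^{1/4}(\log n)^{3/4}$. ∎

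### A.6 Proof of Theorem 3.4

The lower bounds are Theorems 3.2 and 3.3. For the upper bounds, let $k$ be the largest even integer not exceeding $\min\{n/r,\sqrt n\}$. If $k\ge2$, the contrast algorithm has groups of size at least $\lfloor n/k\rfloor\ge r$, and we apply Theorem 3.1 with $K=\mathbb B$. Otherwise the claimed bounds are at least a constant, and it suffices to use one group and output the point mass at the origin.

It remains to prove $\mathsf M_2(n,r)\le C\sqrt{r/n}$, for which we use half-samples [McC69]. We may assume $r\le n/2$. Divide $[n]$ into fixed blocks of sizes between $2r$ and $4r$. Independently in each block, of size $b$ say, form one group from $a=\lfloor b/2\rfloor$ uniformly chosen records and a second group from the rest.

Let $c'$ be the centroid of the first group and $\bar c$ the mean of the block. The decoder knows both. By the variance formula for sampling without replacement,
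$$\bar c\,\bar c^{\sf T}+\frac{a(b-1)}{b-a}(c'-\bar c)(c'-\bar c)^{\sf T}$$
is an unbiased estimate of the second moment of the block.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoe63, GN10]. Hence $\mathbb E\|c'-\bar c\|^4\le C/a^2$. Since $a(b-1)/(b-a)\le b\le3a$, each block estimate has mean squared error at most $C$. Averaging these independent estimates with weights $b/n\le4r/n$ gives mean squared error at most $Cr/n$. ∎

### A.7 Proof of Proposition 3.5

Choose $k$ as in Section A.6; the case $k<2$ is again trivial. Run the contrast algorithm on the records $x_i/\sqrt p$, with $K=[0,1]^p/\sqrt p$, and write $P_n$ for their empirical distribution.

For $|J|=d$, let $\delta_J$ be the difference between $m^{-1}\sum_j\prod_{l\in J}(\sqrt p\,y_{jl})$ and the true marginal. Keeping only the tensor entries with distinct indices,
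$$\|M_d(\nu)-M_d(P_n)\|^2\ge\frac{d!}{p^d}\sum_{|J|=d}\delta_J^2\ge\frac12\binom pd^{-1}\sum_{|J|=d}\delta_J^2.$$
The last step uses $p(p-1)\cdots(p-d+1)\ge p^d/2$, which holds for $d^2\le p$.

Now replace each coordinate $\sqrt p\,y_{jl}\in[0,1]$ by an independent Bernoulli variable with that mean. Given $y$, the error of marginal $J$ has mean $\delta_J$ and variance at most $1/(4m)$. Therefore
$$\mathbb E\,\mathrm{err}_d\le\sqrt2\ \mathbb E\|M_d(\nu)-M_d(P_n)\|+\frac1{2\sqrt m}\le\frac{Cd}{\sqrt k},$$
and the choice of $k$ gives the claim. ∎
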